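\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\title{Counterfactual Copula under Exclusion Restrictions:\\
The Minimax Exponent with H\"older Covariate Densities and Nonsmooth Structural Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately one can estimate the copula that two outcomes would have after an exogenous change in $d$ continuous covariates, when some covariates are excluded from each structural equation.
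The structural functions are only measurable, and the unobserved heterogeneity is unrestricted.
The actual and counterfactual covariate densities are unknown and H\"older of order $r$ on the unit cube, and the former is bounded away from zero.
We find the exponent of the minimax risk for every $r>0$ and every pattern of exclusions.
If the covariates are divided equally between the two equations, $\sqrt n$-consistent estimation is possible for $r>3d/8$ and impossible for $r<3d/8$.
Without exclusions the threshold is $d/2$, and it remains $d/2$ if the exclusions are imposed only on the conditional marginal distributions.
Above the threshold, we obtain a Gaussian limit and a valid bootstrap under the usual differentiability condition on the copula.
We also find the threshold for any number of equations with equally many private covariates.
\end{abstract}

\section{Introduction}\label{Introduction}

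A policy that has not been carried out can often be evaluated by combining the observed conditional distribution of outcomes with the covariate distribution that the policy would produce.
\citet{Rothe} and \citet{CFM} develop this idea for a scalar outcome.
\citet{LS} carry it over to the dependence between two outcomes, such as the incomes of parents and children.
They estimate the resulting \emph{counterfactual copula} at the rate $n^{-1/2}$, provided that the covariate densities and the conditional distribution function all have more derivatives than there are covariates.

Economic reasoning seldom says how smooth a conditional distribution is. It more often says which covariates enter which equation.
\citet{LS} observe in a footnote that their setting includes the system
\begin{equation}\label{model}
Y_1=g_1(X_0,X_1,\varepsilon)\quad\text{and}\quad Y_2=g_2(X_0,X_2,\varepsilon),
\end{equation}
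although their asymptotic theory does not use this structure.
Here $X=(X_0,X_1,X_2)$ has blocks of dimensions $d_0,d_1,d_2\ge0$ with sum $d\ge1$, and $\varepsilon$ is heterogeneity of arbitrary dimension that may enter both equations.
A policy replaces $X$ by $X^*$.
We ask what the exclusions in \eqref{model} are worth when \emph{no} smoothness is assumed of $g_1$, $g_2$, or the conditional distribution.

We answer this question for exogenous covariates whose actual and counterfactual densities on $[0,1]^d$ are H\"older of order $r$, with the actual density bounded away from zero.
Theorem~\ref{THM1} shows that the minimax risk is $n^{-\theta+o(1)}$ and gives $\theta$ for all $(r,d_0,d_1,d_2)$.
In the leading case $d_0=0$ and $d_1=d_2$,
\begin{equation}\label{leading}
\theta=\min\left\{\frac12,\ \frac{8r}{8r+3d},\ \frac{2r}{d}\right\},
\quad\text{compared with}\quad
\min\left\{\frac12,\ \frac{2r}{2r+d}\right\}
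\end{equation}
without exclusions.
The threshold for $\sqrt n$-consistency thus falls from $d/2$ to $3d/8$.
The same exponent governs Spearman's rho, and it is unchanged if $Y_1$ has a nondecreasing direct effect on $Y_2$.
Above the threshold, our estimator has the same first-order expansion as that of \citet{LS}.

The source of this gain is not the obvious one.
Model \eqref{model} implies that the conditional distribution of $Y_j$ depends only on $(X_0,X_j)$, but we show that this implication alone does not improve the exponent at all.
The gain comes from the further restriction that the joint distribution is a mixture over individuals, each of whom obeys the exclusions.
This is the local hidden variable model of \citet{Bell}, and Bell's inequalities are among its consequences.
The link between such inequalities and causal models is well known in work on testing and partial identification \citep{RVG,PSZ}.
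Here the parameter is point identified, and the inequalities change the rate at which it can be learned.

The second expression in \eqref{leading} is the rate of \citet{RLTV,RTLV} for a regression function with no smoothness; it goes back to the theory of quadratic functionals \citep{BM}.
\citet{HM} reach the rate $n^{-1/2}$ in the opposite case, with $d/2$ derivatives of the regression function and none of the densities.
We borrow higher-order bias correction from \citet{RLTV}, and undersmoothing on separate subsamples from \citet{NR}.
Our first-stage regression uses the max-norm bound of \citet{SS}.
Low-rank structure has been used to bound the bias of linear functionals by \citet{AWZ} and \citet{XYC}, and \citet{CZ} show that the singular vectors on the short side of a noisy matrix can be easier to recover than those on the long side.
To our knowledge, neither the exponent $\theta$ nor the threshold $3d/8$ has appeared before.
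The upper bound corrects the bias only along singular directions learned from the data, scale by scale.
The lower bound hides many weak rank-one components and switches them one at a time.

Section~\ref{Model} sets out the model and the estimator.
Section~\ref{Asymptotic} gives the minimax exponent, the limit distribution, and the bootstrap.
Section~\ref{Many} treats more than two outcomes, and Section~\ref{Conclusion} concludes.
All proofs are in Appendix~\ref{Appendix}.

\section{Identification and Estimation}\label{Model}

We observe a random sample $\{(Y_i,X_i,X_i^*)\}_{i=1}^n$, where $Y=(Y_1,Y_2)$ and the dependence between $X$ and $X^*$ is unrestricted.
The unobserved counterfactual outcome $Y^*$ solves the structural equations with $X^*$ in place of $X$.
We write $F^*$ for its distribution function, $F_1^*$ and $F_2^*$ for the margins, and $C^*$ for the copula.

\medskip\noindent\textbf{Assumption I} (Identification)
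\begin{enumerate}[label=I\arabic*,nosep]
\item The heterogeneity $\varepsilon$ is independent of $(X,X^*)$.
\item The margins $F_1^*$ and $F_2^*$ are continuous.
\end{enumerate}

\medskip\noindent\textbf{Assumption E} (Exclusion)\\
For measurable functions $g_1$ and $g_2$, one of the following holds.
\begin{enumerate}[label=E\arabic*,nosep]
\item The outcomes satisfy \eqref{model}.
\item $Y_1=g_1(X_0,X_1,\varepsilon)$ and $Y_2=g_2(Y_1,X_0,X_2,\varepsilon)$, with $g_2$ nondecreasing in its first argument.
\end{enumerate}

\medskip\noindent\textbf{Assumption S} (Smoothness and Support)\\
The vectors $X$ and $X^*$ have densities $f$ and $f^*$ on $[0,1]^d$. For given $r>0$ and $\Lambda\ge2$, both have H\"older norm of order $r$ at most $\Lambda$, and $f\ge1/\Lambda$.\footnote{With $\underline r$ the largest integer strictly below $r$, the norm is the largest supremum norm of a derivative of order at most $\underline r$, plus the largest H\"older constant with exponent $r-\underline r$ of a derivative of order $\underline r$.}

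\medskip
Assumption E2 contains E1. In a study of mobility, it lets the parent's private covariates affect the child through the parent's income.
When $d_1=d_2=0$, Assumption E1 is the model without exclusions.

Let $m_y(x)$ be the probability, over $\varepsilon$, that the outcomes at covariate value $x$ are at most $y=(y_1,y_2)$.
To describe what Assumption E says about $m_y$, we need some notation.
For a dyadic number $h\in\{1,1/2,1/4,\dots\}$, divide $[0,1]^d$ into cubes of side $h$.
Let $V_h$ consist of the functions that are, on each cube, polynomials of degree at most $\lceil r\rceil$ in each coordinate.
Let $\Pi_h$ be the orthogonal projection onto $V_h$ for the Lebesgue inner product $\ip{\cdot}{\cdot}$.
Rescaled Legendre polynomials give an orthonormal basis
\[
\varphi_{0\ell}(x_0)\varphi_{1i}(x_1)\varphi_{2j}(x_2),\qquad \ell\le K_0,\quad i\le K_1,\quad j\le K_2,
\]
where $K_a=((\lceil r\rceil+1)/h)^{d_a}$.
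We identify $u\in V_h$ with its $K_1\times K_2$ coefficient matrices $u_1,\dots,u_{K_0}$.
Let $\A_h$ be the set of $u\in V_h$ such that every $\sqrt{K_0K_1K_2}\,u_\ell$ is a rank-one matrix with entries $\pm1$.
The members of $\A_h$ are uniformly bounded, and $\log|\A_h|=O(h^{-\bar d})$, where
\[
\bar d\equiv d_0+\max\{d_1,d_2\}.
\]

\begin{pro}\label{PRO1}
Under Assumptions {\normalfont I}, {\normalfont E}, and {\normalfont S}, $m_y(X)=\Pr(Y\le y\mid X)$ and $F^*(y)=\ip{m_y}{f^*}$, so that $C^*$ is identified.
Moreover, there is a constant $L_0$, depending only on $(r,d)$, such that for all $y$ and all dyadic $h$,
\[
\|\Pi_hm_y\|_\infty\le L_0\quad\text{and}\quad \Pi_hm_y\in L_0\log(2/h)\conv\A_h .
\]
\end{pro}

We now define the estimator. It has two tuning constants $\vartheta,\delta\in(0,1)$. Put
\[
N\equiv\lfloor n/\log^3n\rfloor,\qquad \eta\equiv N^{-\vartheta},\qquad s_h\equiv(h^{-\bar d}/N)^{1/2}.
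\]
The number $\eta$ is the target accuracy. We use four dyadic scales:
\begin{itemize}[nosep]
\item $b$ is the smallest dyadic number with $b^{-d}\le N^{1-\delta}$;
\item $h_2$ is the smallest dyadic number with $h_2^r\ge\eta$;
\item $h_1$ is the smallest dyadic number with $h_1\ge h_2$ and $h_1^{-d}\le N^2\eta^2$;
\item $h_3\equiv\min\{h_2,b\}$.
\end{itemize}
Part of the sample is cut into disjoint batches of size $N$.
Each statistic below that is defined through $\PP_N$ is an average over a batch of its own.
The remaining observations form the \emph{main sample}, with average $\PP'$. Fix $y$.

\medskip\noindent\emph{Step 1 (densities).}
Let $q=\lceil3/\delta\rceil$. Define $\widehat f_0,\dots,\widehat f_q,\widehat f^*\in V_b$ by $\ip{\widehat f_i}{g}=\PP_Ng(X)$ and $\ip{\widehat f^*}{g}=\PP_Ng(X^*)$ for $g\in V_b$. Estimate $1/f$ and $w\equiv f^*/f$ by
\[
\widehat v\equiv\frac1{\widehat f_0}\sum_{l=0}^q\prod_{i=1}^l\Big(1-\frac{\widehat f_i}{\widehat f_0}\Big)
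\quad\text{and}\quad \widehat w\equiv\widehat v\widehat f^*,
\]
setting both to zero if $\inf\widehat f_0<1/(2\Lambda)$.
We run this step three times, so that the estimates $\widehat v_0$, $\widehat v$, and $\widehat w$ used below are independent.

\medskip\noindent\emph{Step 2 (regression).}
Consider the pairs $(m,z)\in V_{h_3}^2$ with $\|m\|_\infty\le L_0$ and $\|z\|_2\le b^r\log N$ such that, for every dyadic $h\ge h_3$, we have $\Pi_hm\in L_0\log(2/h)\conv\A_h$ and
\[
\max_{A\in\A_h}\big|\ip{m+z}{A}-\PP_N[\widehat v_0(X)\ind\{Y\le y\}A(X)]\big|\le s_h\log N .
\]
One batch serves for all $h$ and $A$.
Let $\widehat m$ be the first component of the pair of smallest norm, or zero if there is no such pair.
Write $Z\equiv\ind\{Y\le y\}-\widehat m(X)$.

\medskip\noindent\emph{Step 3 (singular directions).}
From a new batch, let $\check f$ be the projection estimator of $f$ at a scale of order $N^{-1/(2r+d)}$, truncated below at $1/\Lambda$.
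From two further batches, define $\widehat M,\widehat M'\in V_{h_3}$ so that their inner products with $g\in V_{h_3}$ are $\PP_N[Zg(X)/\check f(X)]$.
For each dyadic $h\in[h_2,h_1)$, let $\widehat M_\ell$ and $\widehat M'_\ell$ be the coefficient matrices of $\Pi_h\widehat M$ and $\Pi_h\widehat M'$, transposed if necessary so that $K_1\ge K_2$.
Put $J_h\equiv\lceil h^{2r}/\eta^2\rceil$.
Let $U_{h\ell}$ project onto the $\min\{J_h,K_2\}$ leading eigenvectors of $\widehat M_\ell^\top\widehat M'_\ell+\widehat M_\ell'^\top\widehat M_\ell$.
The map $U_h:(u_\ell)_\ell\mapsto(u_\ell U_{h\ell})_\ell$ is an orthogonal projection on $V_h$. Define
\[
T\equiv\Pi_{h_1}+\sum_{h_2\le h<h_1}U_h(\Pi_h-\Pi_{2h}).
\]

\noindent\emph{Step 4 (bias correction).}
Define $\widehat\mu_1,\widehat\mu_2\in V_{h_3}$ by
\[
\ip{\widehat\mu_1}{g}=\PP_N[\widehat v(X)Zg(X)]\quad\text{and}\quad
\ip{\widehat\mu_2}{g}=\PP_N[g(X^*)-\widehat w(X)g(X)]
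\]
for $g\in V_{h_3}$, and compute
\begin{equation}\label{onerep}
\PP'[\widehat m(X^*)+\widehat w(X)Z]+\ip{\widehat\mu_1}{T\widehat\mu_2}.
\end{equation}

We repeat Steps 1--4 a total of $2\lceil\log^2n\rceil+1$ times, with new batches but the same main sample.
Let $\widehat F(y)$ be the median of the values \eqref{onerep}, truncated to $[-1,2]$.
We set $\widehat F(\infty,\infty)=1$, and $\widehat F(y)=0$ if a coordinate of $y$ is $-\infty$.
The batches use only $O(n/\log n)$ observations in all.

Finally, let $\G_j$ consist of $\pm\infty$ and the values of $Y_j$ in one more batch, and let $\G\equiv\G_1\times\G_2$.
With $\widehat F_1=\widehat F(\cdot,\infty)$ and $\widehat F_2=\widehat F(\infty,\cdot)$, the copula estimator is
\begin{equation}\label{copula}
\widehat C(u_1,u_2)\equiv\widehat F(\widehat q_1(u_1),\widehat q_2(u_2)),\qquad
\widehat q_j(u)\equiv\min\{t\in\G_j:\widehat F_j(t)\ge u\}.
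\end{equation}
If a genuine copula is required, $\widehat C$ can be replaced by a nearest copula in the uniform norm, which at most doubles the error.

\section{Asymptotic Theory}\label{Asymptotic}

The minimax risk over a model $\mathcal P$ is
\[
R_n(\mathcal P)\equiv\inf_{\widetilde C}\sup_{P\in\mathcal P}\E_P\|\widetilde C-C^*\|_\infty ,
\]
where the infimum runs over all estimators. Define
\[
\theta_0\equiv\frac{2r}{2r+d},\qquad
\theta_1\equiv\frac{2r}{2r+\bar d},\qquad
\theta_2\equiv\frac{8r-d_0}{8r-d_0+3d},\qquad
\theta_3\equiv\frac{2r}{d+d_0}.
\]

\begin{thm}\label{THM1}
Let $\mathcal P$ be the set of all structures satisfying Assumptions {\normalfont I}, {\normalfont S}, and {\normalfont E1}, or the set of all those satisfying {\normalfont I}, {\normalfont S}, and {\normalfont E2}.
Then $R_n(\mathcal P)=n^{-\theta+o(1)}$, where
\[
\theta=\begin{cases}
\theta_0&\text{if }r\le d_0/2,\\
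\min\{1/2,\theta_1,\theta_2,\theta_3\}&\text{if }r>d_0/2.
\end{cases}
\]
The same holds for the minimax absolute error in estimating Spearman's rho, Kendall's tau, Gini's gamma, or Blomqvist's beta of $C^*$.
The lower bounds hold even if $f$ is known to be uniform.
\end{thm}

When $d_1,d_2\ge1$ and $d_0/2<r<d/2$, each of $1/2,\theta_1,\theta_2,\theta_3$ exceeds $\theta_0$.
The exclusions then improve the risk by a power of $n$.
The next result shows that the conditional margins do not account for this improvement.

\begin{pro}\label{PRO2}
Let $\mathcal P$ be the set of structures $Y_j=g_j(X,\varepsilon)$ that satisfy Assumptions {\normalfont I} and {\normalfont S} and in which, for each $j$, the conditional distribution of $Y_j$ given $X$ depends only on $(X_0,X_j)$.
Then $R_n(\mathcal P)=n^{-\min\{1/2,\theta_0\}+o(1)}$, as in the model without exclusions.
\end{pro}

By Theorem~\ref{THM1}, $\theta<1/2$ exactly when $r$ is below
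\[
r^*\equiv\max\left\{\frac{\bar d}{2},\ \frac{3d+d_0}{8}\right\}.
\]
The fraction $3/8$ can be understood informally in the leading case.
At the scale $h=n^{-1/d}$, where a cube holds about one observation, $\Pi_hm_y$ is roughly a $\sqrt n\times\sqrt n$ matrix whose singular values have a bounded sum.
Singular values below $n^{-1/4}$ are lost in the noise, and there is room for $n^{1/4}$ of them.
The part of $\Pi_hm_y$ that cannot be learned therefore has norm $n^{-1/8}$.
It multiplies a part of the density of size $n^{-r/d}$, and the product is below $n^{-1/2}$ when $r>3d/8$.

For inference we add the condition of \citet{Segers}.

\medskip\noindent\textbf{Assumption C} (Counterfactual Copula)\\
For each $j$, the partial derivative $\partial_jC^*$ exists and is continuous wherever $0<u_j<1$.

\medskip\noindent
We set $\partial_jC^*(u)=0$ for $u_j\in\{0,1\}$. Let $q_j$ be the quantile function of $F_j^*$, with $q_j(0)=-\infty$ and $q_j(1)=\infty$. With $\mathbb G_n$ the empirical process of the whole sample, define
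\begin{align*}
\phi_y&\equiv m_y(X^*)+w(X)\big(\ind\{Y\le y\}-m_y(X)\big),\qquad
\mathbb Z_n(u)\equiv\mathbb G_n\phi_{(q_1(u_1),q_2(u_2))},\\
\Phi(z)(u)&\equiv z(u)-\partial_1C^*(u)z(u_1,1)-\partial_2C^*(u)z(1,u_2).
\end{align*}

\begin{thm}\label{THM2}
Suppose that Assumptions {\normalfont I}, {\normalfont E}, and {\normalfont S} hold with $r>r^*$.
Take $\vartheta>1/2$ sufficiently close to $1/2$ and $\delta$ sufficiently small, depending only on $(r,d_0,d_1,d_2)$.
\begin{enumerate}[label=(\roman*),nosep]
\item Both $\E\max_{\G}|\widehat F-F^*|$ and $\E\|\widehat C-C^*\|_\infty$ are $O(n^{-1/2})$, uniformly over the model.
\item For each fixed structure, $\max_{y\in\G}|\sqrt n(\widehat F(y)-F^*(y))-\mathbb G_n\phi_y|=o_p(1)$.
\item If Assumption {\normalfont C} also holds, then in $\ell^\infty([0,1]^2)$,
\[
\sqrt n(\widehat C-C^*)=\Phi(\mathbb Z_n)+o_p(1)\Rightarrow\mathbb C ,
\]
where $\mathbb C$ is a tight centered Gaussian process.
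\end{enumerate}
\end{thm}

The expansion in (ii) is the one that \citet[Lemma~1]{LS} obtain when $f$, $f^*$, and $m_y$ all have more than $d$ derivatives.
With eight covariates divided equally, Theorem~\ref{THM2} asks for $r>3$ in the densities and no smoothness of $m_y$.

Under E1, part (i) can also be applied to a single equation, with its covariates treated as common.
In the leading case, this shows that each counterfactual margin is $\sqrt n$-estimable when $r>d/4$.
Hence, for $d/4<r<3d/8$, both margins can be estimated at the parametric rate while their rank correlation cannot.

To approximate the law of $\mathbb C$, take a further batch and a dyadic partition into cubes with side of order $N^{-1/(2d)}$.
Let $\check m_y(x)$ be the empirical distribution function of $Y$ within the cube containing $x$, or any fixed distribution function if that cube is empty.
Let $\check\phi_y$ be $\phi_y$ with $m_y$ replaced by $\check m_y$ and $w$ by a new copy of $\widehat w$.
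Draw independent uniform signs $\zeta_i$ and put
\[
\widehat F^\dagger(y)\equiv\widehat F(y)+\PP'[\zeta(\check\phi_y-\widehat F(y))].
\]
Let $\widehat C^\dagger$ be obtained from $\widehat F^\dagger$ as in \eqref{copula}.

\begin{thm}\label{THM3}
Under the conditions of Theorem~\ref{THM2}(iii), $\sqrt n(\widehat C^\dagger-\widehat C)\Rightarrow\mathbb C$ in $\ell^\infty([0,1]^2)$, conditionally on the data in probability.
\end{thm}

\section{More Than Two Outcomes}\label{Many}

Now let there be $k\ge2$ outcomes
\begin{equation}\label{panel}
Y_j=g_j(X_0,X_j,\varepsilon),\qquad j=1,\dots,k,
\end{equation}
where every private block $X_j$ has the same dimension $p\ge1$.
Thus $d=d_0+kp$ and $\bar d=d_0+p$.
An example is a static nonseparable panel, in which $Y_j$ is income in period $j$ and $C^*$ describes mobility over $k$ periods.
We read Assumptions I, S, and C and the map $\Phi$ with $k$ margins.
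In the definition of $\A_h$, rank-one matrices become tensor products of $k$ sign vectors.

\begin{thm}\label{THM4}
Let $\mathcal P$ be the set of structures \eqref{panel} satisfying Assumptions {\normalfont I} and {\normalfont S}, and let
\[
r_k^*\equiv\frac{d+\bar d}{4}=\frac{d_0}2+\frac{(k+1)p}{4}.
\]
If $r<r_k^*$, there is $c>0$ such that $R_n(\mathcal P)\ge n^{-1/2+c}$ for all large $n$.
If $r>r_k^*$, the conclusions of Theorems~\ref{THM2} and~\ref{THM3} hold for the estimator with $T=0$, under Assumption {\normalfont C} where it is required there.
\end{thm}

Without common covariates the threshold is $(1+1/k)d/4$. For long panels, the exclusions therefore nearly halve the required smoothness.

\section{Conclusion}\label{Conclusion}

Exclusion restrictions on the structural equations can partly replace smoothness in the estimation of a counterfactual copula.
For two outcomes and H\"older covariate densities, we have found the exact exponent of the resulting minimax risk.

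Some questions remain open.
We do not determine the factor $n^{o(1)}$ in Theorem~\ref{THM1} when $r\le r^*$, and we make no claim of semiparametric efficiency under the exclusions.
The lower bounds use an $X^*$ that is independent of $X$, so they do not address the smaller model in which $X^*$ is a known function of $X$.
Finally, the estimator was designed to establish what is attainable. It uses $r$ and $\Lambda$, and we have not studied its computation or its finite-sample behavior.

\appendix
\numberwithin{equation}{section}
\section{Technical proofs}\label{Appendix}

Throughout, $n$ is large, and $L$ and $c$ are positive constants that depend only on $r$, $\Lambda$, the dimensions, and the tuning constants.
We write $a\lesssim a'$ for $a\le L(\log n)^La'$.
``With high probability'' means with probability tending to one, uniformly over the model and over $y$.
For matrices and operators, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms.
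Let
\[
\bar v\equiv\frac1{\Pi_bf},\qquad \bar w\equiv\frac{\Pi_bf^*}{\Pi_bf},\qquad e\equiv f^*-\bar wf,\qquad
\Gamma\equiv m_y-\widehat m,\qquad D\equiv d_0+\frac{d_1+d_2}2 .
\]
Let $\phi^\circ_y$ be $\phi_y$ with $m_y$ replaced by $\Pi_{h_3}m_y$.
The upper bounds use Assumption E only through Proposition~\ref{PRO1}, whose conclusion is symmetric in the two private blocks.
After proving it, we therefore take $d_1\ge d_2$.

\subsection{Proof of Proposition~\ref{PRO1}}

The first assertions follow from Assumption I1, the positivity of $f$, and Sklar's theorem, as in \citet[Proposition~1]{LS}.
The bound on $\|\Pi_hm_y\|_\infty$ holds because $|\Pi_hg|$ is at most $L$ times the average of $|g|$ on each cube.

Let $\mathcal K$ be the convex hull of the rank-one $K_1\times K_2$ sign matrices.
It contains every outer product of vectors with entries in $[-1,1]$, and it is closed under entrywise products.
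Also, $u\in\conv\A_h$ if and only if $\sqrt{K_0K_1K_2}\,u_\ell\in\mathcal K$ for every $\ell$.

Draw independent points $\xi_{0\ell},\xi_{1i},\xi_{2j}$, each uniform on the cube supporting the corresponding basis function.
Let $I_{\ell ij}$ indicate that the outcomes at $(\xi_{0\ell},\xi_{1i},\xi_{2j},\varepsilon)$ are at most $y$.
The $(\ell,i,j)$ coefficient of $m_y$ is
\[
h^d\,\E[\varphi_{0\ell}(\xi_{0\ell})\varphi_{1i}(\xi_{1i})\varphi_{2j}(\xi_{2j})I_{\ell ij}].
\]
A basis function of block $a$ is bounded by $Lh^{-d_a/2}$.
It therefore suffices to show that each realization of the matrix $I_\ell$ lies in $L\log(2/h)\mathcal K$.
Under E1, it is an outer product of binary vectors and lies in $\mathcal K$.

Under E2, $I_{\ell ij}=\ind\{t_i\in S_j\}$, where $t_i=g_1(\xi_{0\ell},\xi_{1i},\varepsilon)$ and
$S_j=\{t\le y_1:g_2(t,\xi_{0\ell},\xi_{2j},\varepsilon)\le y_2\}$ is a lower set of the real line.
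Hence $I_{\ell ij}=\ind\{a_i<a'_j\}$ for the integers $a_i=\#\{i':t_{i'}<t_i\}$ and $a'_j=\#\{i':t_{i'}\in S_j\}$.
We use the familiar decomposition of such a matrix according to the first binary digit at which $a_i$ and $a_j'$ differ.
It has $O(\log(2K_1))$ terms.
Each is the entrywise product of a binary outer product and the matrix indicating that the preceding digits agree.
The latter matrix lies in $\mathcal K$: attach independent uniform signs to all strings of digits, and take the expectation of the product of the two signs. \qed

\subsection{Proof of Theorem~\ref{THM1}}

\emph{Upper bound.}
Put $t_1=2(1-\vartheta)/d$ and $t_2=\vartheta/r$. We consider two choices of $\vartheta$, the second for later use:
\begin{enumerate}[label=(\alph*),nosep]
\item $0<\vartheta<\theta$;
\item $r>r^*$, $\ 1/2<\vartheta<\min\{\theta_1,\theta_2,\theta_3\}$, and $(2r-\bar d)t_1\ge4\vartheta-2$.
\end{enumerate}
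In both cases $\vartheta<2r/d$ and $\vartheta<8r/(8r+3d)$.
Choose $\delta$ with $2r(1-\delta)/d\ge\vartheta$, so that $b^{2r}\le L\eta$.

Let $h=N^{-t}$ be a scale used in Step~3. Then $t_1<t\le t_2$.
This forces $\vartheta>\theta_0$, hence $r>d_0/2$ and $\vartheta<\min\{\theta_1,\theta_2,\theta_3\}$.
We claim that
\begin{equation}\label{three}
(4r-D)t\ge4\vartheta-1,\qquad (2r-\bar d)t\ge4\vartheta-2,\qquad rt+\frac r{2r+d}\ge\vartheta .
\end{equation}
The first inequality is linear in $t$. Since $D=(d+d_0)/2$, it is equivalent to $\vartheta\le\theta_2$ at $t_1$ and to $\vartheta\le\theta_3$ at $t_2$.
If $2r\le\bar d$, the second need only be checked at $t_2$, where it is equivalent to $\vartheta\le\theta_1$.
If $2r>\bar d$, it need only be checked at $t_1$, where it follows from $\vartheta<1/2$ or from (b).
The third holds because $rt_1\ge6r/(8r+3d)$ and $r/(2r+d)\ge2r/(8r+3d)$.

Since $h^{2r}/\eta^2\le J_h\le2h^{2r}/\eta^2$, the inequalities \eqref{three} give
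\begin{equation}\label{three2}
J_h^2h^{-D}/N\le4,\qquad J_hh^{-\bar d}\le2N^2\eta^2,\qquad h^rN^{-r/(2r+d)}\le\eta .
\end{equation}
The rank of $U_h$ is at most $K_0K_1J_h\le LN^2\eta^2$, and that of $\Pi_{h_1}$ is also at most $LN^2\eta^2$.
There are $O(\log n)$ scales, so $\|T\|\lesssim1$ and $\|T\|_F\lesssim N\eta$.
Moreover,
\[
\ip{\Gamma}{(I-T)e}=\ip{\Gamma}{e-\Pi_{h_2}e}+\sum_{h_2\le h<h_1}\ip{(I-U_h)\Pi_h\Gamma}{(\Pi_h-\Pi_{2h})e}.
\]
By Lemmas~\ref{LEM1}(i) and~\ref{LEM3} and by \eqref{three2}, with high probability this is, in absolute value,
\[
\lesssim h_2^r+\sum_{h_2\le h<h_1}h^r\Big(J_h^{-1/2}+(J_hh^{-D}/N)^{1/2}+N^{-r/(2r+d)}\Big)\lesssim\eta .
\]
Thus Lemma~\ref{LEM4} applies in both cases.
In case (a), Lemmas~\ref{LEM4} and~\ref{LEM5} and the boundedness of $\widehat C$ give $\E\|\widehat C-C^*\|_\infty\lesssim n^{-\vartheta}$, uniformly over the model.
Since $\vartheta<\theta$ is arbitrary, $R_n(\mathcal P)\le n^{-\theta+o(1)}$.
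The four measures of association are Lipschitz on copulas in the uniform norm, so the same bound holds for their values at a copula nearest to $\widehat C$.

\medskip\noindent\emph{Lower bound.}
In the family of Lemma~\ref{LEM6}, $C^*(u)=u_1u_2+\psi u_1u_2(1-u_1)(1-u_2)$.
The four measures equal $\psi/3$, $2\psi/9$, $4\psi/15$, and $\psi/4$, respectively.
It is therefore enough to bound the risk for $\psi$.
Constant functions $a$ in \eqref{fgm} form a regular parametric model, which gives the bound $cn^{-1/2}$.

We now apply Lemma~\ref{LEM6} and suppress logarithmic factors.
Since $h^{-d/2}/n=h^{d_0/2}h^{-D}/n$, the entry $\sigma$ can be dropped from the minimum in that lemma.
\begin{itemize}
\item If $r\le d_0/2$, take $h\asymp n^{-2/(2r+d)}$. Then $\sigma\asymp1$ and $h^{-d/2}/n\asymp h^r\asymp n^{-\theta_0}$.
\item If $r>d_0/2$, take $h\asymp n^{-1/D}$. Then $\sigma\asymp1$ and $h^{-d/2}/n\asymp h^{d_0/2}\ge h^r\asymp n^{-\theta_3}$.
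\item If $r>d_0/2$, take also $h\asymp n^{-6/(8r-d_0+3d)}$. Then $\sigma^2\asymp n^{-(8r-4d_0)/(8r-d_0+3d)}$ and $h^{-d/2}/n\asymp h^r\sigma^{1/2}\asymp n^{-\theta_2}$.
\end{itemize}
It remains to obtain $n^{-\theta_1}$ when $r\le\bar d/2$.
Use the first case in dimension $\bar d$, with all of $(x_0,x_1)$ treated as common.
Append independent uniform coordinates $x_2$ to both $X$ and $X^*$.
The function $a$ depends only on $(x_0,x_1)$, so it has the form \eqref{product} with $a_2=1$, and E1 holds. \qed

\subsection{Proof of Proposition~\ref{PRO2}}

Apply Theorem~\ref{THM1} with all $d$ covariates treated as common. This gives the upper bound.
The structures used for its lower bound have conditional densities of the form \eqref{fgm}.
Their conditional margins are uniform for every $x$, so they belong to the present model. \qed

\subsection{Proof of Theorem~\ref{THM2}}

If $r>r^*$, then $\theta_1,\theta_2,\theta_3>1/2$ and $2r>\bar d$.
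Hence choice (b) in the proof of Theorem~\ref{THM1} holds for all $\vartheta>1/2$ close to $1/2$, and Lemma~\ref{LEM4} applies.
We have $\bar d\vartheta/r\le2\bar d/(2r+\bar d)<1$, so $s_{h_3}\le N^{-c}$.
The remainder in Lemma~\ref{LEM4} is therefore $O(n^{-1/2-c})$. Parts (i) and (ii) now follow from Lemma~\ref{LEM5}.

For (iii), note that $w\le\Lambda^2$ and that reweighting by $w(X)$ turns the law of $Y$ into that of $Y^*$. Hence
\[
\E(\phi_y-\phi_{y'})^2\le L\sum_j|F_j^*(y_j)-F_j^*(y_j')|.
\]
As $\{\phi_y\}$ is Donsker, $\mathbb Z_n$ converges weakly to a centered Gaussian process with continuous paths, and (ii) can be written as
\begin{equation}\label{cdfexp}
\widehat F(y)=F^*(y)+n^{-1/2}\mathbb Z_n(F_1^*(y_1),F_2^*(y_2))+o_p(n^{-1/2})\quad\text{uniformly on }\G .
\end{equation}
Let $v_j=F_j^*(\widehat q_j(u_j))$.
For $u_j>0$, the number $u_j$ lies between the values of $\widehat F_j$ at $\widehat q_j(u_j)$ and at the preceding grid point.
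For $u_j=0$, we have $v_j=0$.
By \eqref{cdfexp}, Lemma~\ref{LEM5}(ii), and asymptotic equicontinuity, uniformly in $u$,
\begin{align*}
v_1-u_1&=-n^{-1/2}\mathbb Z_n(u_1,1)+o_p(n^{-1/2}),\\
\widehat C(u)&=C^*(v)+n^{-1/2}\mathbb Z_n(u)+o_p(n^{-1/2}),
\end{align*}
and similarly for $v_2-u_2$.

Following \citet{Segers}, expand $C^*(v)-C^*(u)$ one coordinate at a time.
For $u_j\in[\gamma,1-\gamma]$, use the uniform continuity of $\partial_jC^*$ on $\{\gamma/2\le u_j\le1-\gamma/2\}$.
For other $u_j$, the error of the linear approximation is at most $2|v_j-u_j|$.
There $\sqrt n|v_j-u_j|$ is uniformly small in probability when $\gamma$ is small, because the margins of $\mathbb Z_n$ vanish at $0$ and $1$.
This proves the expansion in (iii). Weak convergence follows because $\Phi$ is bounded and linear. \qed

\subsection{Proof of Theorem~\ref{THM3}}

With probability tending to one, each cube holds at least $c\sqrt N$ observations.
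Given the covariates, the expected squared uniform error of each within-cube empirical distribution function is then $O(N^{-1/2})$.
Its mean is the $f$-weighted cube average of $m_y$.
These averages converge to $m_y$ in $L^2$, uniformly in $y$, because $\{m_y\}$ is totally bounded by the proof of Lemma~\ref{LEM5}.
Together with Lemma~\ref{LEM1}(ii), this gives $\sup_y\|\check\phi_y-\phi_y\|_{L^2(P)}=o_p(1)$.

Since $\check m_y(x)$ is a conditional distribution function, the bracketing argument of Lemma~\ref{LEM5} applies to $\{\zeta(\check\phi_y-\phi_y)\}$, conditionally on the batches.
By \eqref{maximal}, uniformly on $\G$,
\[
\sqrt n(\widehat F^\dagger(y)-\widehat F(y))=n^{-1/2}\sum_{i=1}^n\zeta_i\big(\phi_y(Y_i,X_i,X_i^*)-F^*(y)\big)+o_p(1).
\]
Let $\mathbb Z_n^\dagger(u)$ be the leading term at $y=(q_1(u_1),q_2(u_2))$.
For a Donsker class and independent uniform signs, this multiplier process converges, conditionally in probability, to the same limit as $\mathbb Z_n$ \citep[Theorem~2.9.6]{VW}.
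Now $\widehat F^\dagger$ satisfies \eqref{cdfexp} with $\mathbb Z_n+\mathbb Z_n^\dagger$ in place of $\mathbb Z_n$.
The argument following \eqref{cdfexp} yields $\sqrt n(\widehat C^\dagger-\widehat C)=\Phi(\mathbb Z_n^\dagger)+o_p(1)$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{THM4}}

Here $D=\bar d<d$. Suppose that $r<r_k^*$, that is, $r-\bar d/4<d/4$.
In Lemma~\ref{LEM6}, take $h\asymp n^{-(1+\gamma)/d}$ with $\gamma>0$ small.
Then $\sigma=n^{-1/2}h^{-\bar d/2}$, and each of $\sigma$, $h^{-d/2}/n$, and $h^r\sigma^{1/2}=n^{-1/4}h^{r-\bar d/4}$ is at least $n^{-1/2+c}$.

Now suppose that $r>r_k^*$, so that $r>d/4$ and $r>\bar d/2$.
For $\vartheta>1/2$ close to $1/2$ and small $\delta$,
\[
b^{2r}\le L\eta,\qquad b^rs_b^{1/2}=N^{-1/4}b^{r-\bar d/4}\le L\eta,\qquad s_{h_3}\le N^{-c}.
\]
The proof of Proposition~\ref{PRO1} under E1 applies to $k$-fold products.
Lemmas~\ref{LEM1}, \ref{LEM2}, \ref{LEM4}, and~\ref{LEM5} depend on $k$ only through their constants, since they use only the size, symmetry, and boundedness of $\A_h$.
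Decompose $e$ into $\Pi_be$, the increments $(\Pi_h-\Pi_{2h})e$ for $h_3\le h<b$, and $e-\Pi_{h_3}e$.
By Lemmas~\ref{LEM1}(i) and~\ref{LEM2}, with high probability,
\[
|\ip{\Gamma}{e}|\lesssim\sum_{h_3\le h\le b}h^r(s_h^{1/2}+b^r)+h_3^r\lesssim b^rs_b^{1/2}+b^{2r}+\eta\lesssim\eta ,
\]
where we used $r>\bar d/4$.
Hence Lemma~\ref{LEM4} applies with $T=0$.
The proofs of Theorems~\ref{THM2} and~\ref{THM3} then go through with $k$ margins. \qed

\subsection{Lemmas}

Lemmas~\ref{LEM1}--\ref{LEM5} assume I, E, and S.

\begin{lem}\label{LEM1}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\|f\bar v-1\|_\infty+\|e\|_\infty\le Lb^r$, and $\|e-\Pi_he\|_\infty\le L\min\{h,b\}^r$ for every dyadic $h$.
\item With high probability, $\|\widehat v-1/f\|_\infty+\|\widehat w-w\|_\infty\le N^{-c}$.
\item If $g\in L^2$ is independent of the batches defining $\widehat v$, then with high probability
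\[
|\ip{g}{\widehat v-\bar v}|\lesssim N^{-1/2}\big(\|\Pi_bg\|_2+N^{-c}\|g\|_2\big).
\]
The same holds for $\widehat w-\bar w$ if $g$ is independent of the batches defining $\widehat w$.
\item With high probability, $|\ip{m_yfA}{\widehat v-\bar v}|\le Ls_h\sqrt{\log N}$ for all dyadic $h\ge h_3$ and $A\in\A_h$.
\end{enumerate}
\end{lem}

\begin{proof}
On each cube of side $b$, the function $\Pi_bf$ is a Taylor polynomial of $f$ plus a polynomial of size $O(b^r)$.
It is therefore within $Lb^r$ of $f$, and its H\"older norm on that cube is bounded.
The same is true of $\Pi_bf^*$.
Hence $e$ is $O(b^r)$ and has bounded H\"older norm on each such cube, which gives (i).

Let $\Omega$ be the event that $\widehat f_0,\dots,\widehat f_q,\widehat f^*$ are all uniformly within $N^{-\delta/3}$ of their means.
Since $Nb^d\ge N^\delta$, Bernstein's inequality for the coefficients shows that $\Omega$ has high probability. This gives (ii).

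Given $\widehat f_0$, both $\widehat v$ and $\widehat w$ are affine in each of $\widehat f_1,\dots,\widehat f_q,\widehat f^*$.
Replace these estimates by their means, one at a time.
At the end, $\widehat v$ has become $\bar v[1-(1-\Pi_bf/\widehat f_0)^{q+1}]=\bar v+O(1/N)$ on $\Omega$, and $\widehat w$ has become $\bar w+O(1/N)$.

The $i$th replacement changes the function by $(\widehat f_i-\Pi_bf)G_i$, where $G_i$ does not depend on batch $i$; the replacement of $\widehat f^*$ is analogous.
On $\Omega$, the function $G_i$ is bounded by $L$ and oscillates by at most $N^{-c}$ on each cube of side $b$.
Reset $G_i$ to zero whenever it violates these bounds, which changes nothing on $\Omega$.
Then $\ip{g}{(\widehat f_i-\Pi_bf)G_i}$ is the centered average of $\Pi_b(gG_i)(X)$ over batch $i$, and
\[
\|\Pi_b(gG_i)\|_2\le L\|\Pi_bg\|_2+N^{-c}\|g\|_2,\qquad \|\Pi_b(gG_i)\|_\infty\le L\|g\|_\infty .
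\]
Conditionally on the other batches, Chebyshev's inequality gives (iii).
Hoeffding's inequality and a union bound over $A$ and $h$ give (iv).
\end{proof}

\begin{lem}\label{LEM2}
We always have $\|\Gamma\|_\infty\le L$ and $\Pi_h\Gamma\in2L_0\log(2/h)\conv\A_h$ for dyadic $h\ge h_3$.
With high probability, $\|\Pi_h\Gamma\|_2\lesssim s_h^{1/2}+b^r$ for all such $h$.
\end{lem}

\begin{proof}
The first statement follows from Proposition~\ref{PRO1} and the symmetry of $\A_h$.
Let $z_0=\Pi_{h_3}[m_y(f\bar v-1)]$.
Given $\widehat v_0$, the average in Step~2 has mean $\ip{m_yf\widehat v_0}{A}$.
By Hoeffding's inequality, a union bound, and Lemma~\ref{LEM1}, the pair $(\Pi_{h_3}m_y,z_0)$ satisfies the constraints of Step~2 with high probability.
If $(\widehat m,\widehat z)$ is the selected pair, then $|\ip{\Gamma+z_0-\widehat z}{A}|\le2s_h\log N$ for all $A\in\conv\A_h$.
Taking $A$ proportional to $\Pi_h\Gamma$ gives
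$\|\Pi_h\Gamma\|_2^2\lesssim s_h+b^r\|\Pi_h\Gamma\|_2$.
\end{proof}

\begin{lem}\label{LEM3}
With high probability, for every scale $h$ in Step~3 with $h^{-D}\le4N$,
\[
\|(I-U_h)\Pi_h\Gamma\|_2^2\lesssim\frac1{J_h}+\frac{J_hh^{-D}}N+N^{-2r/(2r+d)} .
\]
\end{lem}

\begin{proof}
Condition on $\widehat m$ and $\check f$, and fix $h$ and $\ell$.
Let $\Gamma_\ell$ and $M=M_\ell$ be the $\ell$th coefficient matrices of $\Pi_h\Gamma$ and $\Pi_h(\Gamma f/\check f)$.
Then $\Delta=\widehat M_\ell-M$ and $\Delta'=\widehat M'_\ell-M$ are independent and centered.
Put $\tau^2=\sqrt{K_1K_2}/N$. Since $K_0\tau^2\asymp h^{-D}/N\le4$,
\begin{equation}\label{tau}
\sqrt{K_2/N}\le\tau\le\sqrt{K_1/N}\quad\text{and}\quad\sqrt{K_0K_1K_2}/N\le L\tau .
\end{equation}

We use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}.
It states that if $W_i$ are independent centered $k_1\times k_2$ matrices with $\|W_i\|\le R$, and both $\|\sum\E W_iW_i^\top\|$ and $\|\sum\E W_i^\top W_i\|$ are at most $v$, then
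\[
\Pr\Big(\big\|\textstyle\sum W_i\big\|\ge t\Big)\le(k_1+k_2)\exp\big(-t^2/(2v+2Rt/3)\big).
\]

Let $B$ be a fixed matrix with $K_1$ rows and at most $K_1$ columns, and let $\|B\|_{\rm row}$ be its largest row norm.
The matrix $B^\top\Delta$ is a centered average of $N$ copies of $\xi B^\top\alpha\beta^\top$, where
\[
\xi=Z\varphi_{0\ell}(X_0)/\check f(X),\qquad\alpha=(\varphi_{1i}(X_1))_i,\qquad\beta=(\varphi_{2j}(X_2))_j .
\]
Since $f\le\Lambda$ and the bases are orthonormal,
\[
\E[\xi^2|B^\top\alpha|^2\beta\beta^\top]\preceq L\|B\|_F^2I
\quad\text{and}\quad
\E[\xi^2|\beta|^2B^\top\alpha\alpha^\top B]\preceq LK_2B^\top B .
\]
The vectors $\alpha$ and $\beta$ have $O(1)$ nonzero entries, so each summand has norm at most $L\sqrt{K_0K_1K_2}\|B\|_{\rm row}$.
By \eqref{tau}, with probability at least $1-N^{-10}$,
\begin{equation}\label{bern}
\|B^\top\Delta\|\lesssim\frac{\|B\|_F+\sqrt{K_2}\|B\|}{\sqrt N}+\tau\|B\|_{\rm row},
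\end{equation}
and likewise for $\Delta'$.

Take for $B$ the identity, each coordinate vector, and an orthonormal basis of the column space of $M$.
With $Q$ the projection onto that space, which has dimension at most $K_2$, we obtain
\[
\|\Delta\|\lesssim\sqrt{K_1/N},\qquad\|\Delta\|_{\rm row}\lesssim\tau,\qquad\|Q\Delta\|+\|Q\Delta'\|\lesssim\tau .
\]
Next apply \eqref{bern} to $\Delta'$ with $B=\Delta$, conditionally on $\Delta$.
Since $\|\Delta\|_F\le\sqrt{K_2}\|\Delta\|$, this gives $\|\Delta^\top\Delta'\|\lesssim\tau^2$.
As $K_0K_1\le LN^2$, all these bounds hold simultaneously in $\ell$ and $h$ with high probability.

Write $J=J_h$ and $U=U_{h\ell}$. We may assume $J<K_2$, since otherwise $U=I$.
Let $U_0$ project onto the $J$ leading right singular vectors of $\Gamma_\ell$, and put $W=U-U_0$.
By construction, $\tr(W\widehat M_\ell^\top\widehat M_\ell')\ge0$.
Let $\rho=\|M(I-U)\|_F$ and $\rho_0=\|M(I-U_0)\|_F$.
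The matrix $MW$ has rank at most $2J$ and Frobenius norm at most $\rho+\rho_0$. Therefore
\begin{align*}
\rho^2-\rho_0^2=-\tr(WM^\top M)
&\le\tr\big((MW)^\top Q(\Delta+\Delta')\big)+\tr(W\Delta^\top\Delta')\\
&\lesssim\sqrt J\,\tau(\rho+\rho_0)+J\tau^2,
\end{align*}
and so $\rho^2\lesssim\rho_0^2+J\tau^2$.

By Lemma~\ref{LEM2}, $\|\Gamma_\ell\|_*\lesssim K_0^{-1/2}$. Hence $\|\Gamma_\ell(I-U_0)\|_F^2\le\|\Gamma_\ell\|_*^2/J\lesssim1/(K_0J)$, and
\[
\|\Gamma_\ell(I-U)\|_F^2\lesssim\frac1{K_0J}+J\tau^2+\|M_\ell-\Gamma_\ell\|_F^2 .
\]
Now sum over $\ell$. The last terms add up to at most $L\|\check f-f\|_2^2$.
By the usual bias and variance bounds, this has expectation $O(N^{-2r/(2r+d)})$, and Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{LEM4}
Let $T$ be the operator of Step~3 or zero.
Suppose that $\|T\|\lesssim1$, $\|T\|_F\lesssim N\eta$, $b^{2r}\lesssim\eta$, and, with high probability, $|\ip{\Gamma}{(I-T)e}|\lesssim\eta$.
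Put $\omega=\min\{1,s_{h_3}^{1/2}\}+N^{-c}$, with $c$ sufficiently small.
Then, with probability at least $1-L/n$,
\[
\max_{y\in\G}\big|\widehat F(y)-F^*(y)-(\PP'-P)\phi_y^\circ\big|\lesssim\eta+\omega n^{-1/2}.
\]
\end{lem}

\begin{proof}
Fix $y$ and one repetition.
Put $\widehat\phi=\widehat m(X^*)+\widehat w(X)Z$, $\mu_1=\Gamma f\widehat v$, and $\mu_2=f^*-\widehat wf$.
Then $P\widehat\phi=F^*(y)-\ip{\Gamma}{\mu_2}$.
Subtracting $F^*(y)+(\PP'-P)\phi_y^\circ$ from \eqref{onerep} leaves
\[
(\PP'-P)(\widehat\phi-\phi^\circ_y)
+\underbrace{\ip{\widehat\mu_1}{T\widehat\mu_2}-\ip{\mu_1}{T\mu_2}}_{\text{Term I}}
+\underbrace{\ip{\mu_1}{T\mu_2}-\ip{\Gamma}{\mu_2}}_{\text{Term II}} .
\]
The oscillation of $f$ on a cube of side $b$ is $O(b^{\min\{r,1\}})$, and $h_3\le b$.
So by Lemmas~\ref{LEM1} and~\ref{LEM2}, with high probability $\widehat v$ and $\widehat w$ are bounded by $L$ and
\begin{equation}\label{small}
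\|\Pi_{h_3}\Gamma\|_2+\|\Pi_{h_3}\mu_1\|_2+\|\mu_2\|_2+\|\Pi_b(\Gamma f)\|_2+\|\widehat\phi-\phi^\circ_y\|_{L^2(P)}\lesssim\omega .
\end{equation}

Given Steps 1--3, $\widehat\mu_1$ and $\widehat\mu_2$ are independent.
Their means are $\Pi_{h_3}\mu_1$ and $\Pi_{h_3}\mu_2$, and their covariance operators are at most $(L/N)I$.
Since $T=\Pi_{h_3}T\Pi_{h_3}$, the conditional second moment of Term~I is at most
\[
\frac LN\big(\|T\mu_2\|_2^2+\|T^\top\mu_1\|_2^2\big)+\frac L{N^2}\|T\|_F^2\lesssim\frac{\omega^2}N+\eta^2 .
\]

For Term~II, substitute $\mu_2=e-f(\widehat w-\bar w)$ and $\mu_1=\Gamma+\Gamma(f\bar v-1)+\Gamma f(\widehat v-\bar v)$:
\begin{align*}
\text{Term II}={}&-\ip{\Gamma}{(I-T)e}+\ip{\Gamma(f\bar v-1)}{Te}\\
&+\ip{\Gamma f\,Te}{\widehat v-\bar v}+\ip{\Gamma f}{\widehat w-\bar w}-\ip{f\,T^\top\mu_1}{\widehat w-\bar w}.
\end{align*}
With high probability, the first term is $\lesssim\eta$ by hypothesis, and the second is $\lesssim b^{2r}\lesssim\eta$.
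The last three are $\lesssim\omega N^{-1/2}$ by Lemma~\ref{LEM1}(iii) and \eqref{small}, because $\widehat v$, $\widehat w$, and $(\Gamma,T)$ come from disjoint batches.

Call a repetition good for $y$ if all these bounds hold.
This event depends only on the batches of that repetition and has probability at least $3/4$.
Condition on $\G$, whose size is polynomial in $n$.
By Hoeffding's inequality, outside an event of probability $e^{-c\log^2n}$, more than half of the repetitions are good for each $y\in\G$.

Given all batches, Bernstein's inequality shows that $|(\PP'-P)(\widehat\phi-\phi_y^\circ)|\lesssim\omega n^{-1/2}+n^{-1}$ for all $y\in\G$ and all good repetitions, with probability at least $1-1/n$.
The median therefore obeys the stated bound.
The truncation is inactive with probability at least $1-L/n$, by Hoeffding's inequality for $(\PP'-P)\phi^\circ_y$.
At the points where $\widehat F$ was set to $0$ or $1$, the expression to be bounded is zero.
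\end{proof}

\begin{lem}\label{LEM5}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\E\sup_y|(\PP'-P)\phi^\circ_y|\le Ln^{-1/2}$. For each fixed structure, $\{\phi_y\}$ is Donsker and
$\sup_y|\sqrt n(\PP'-P)\phi_y^\circ-\mathbb G_n\phi_y|=o_p(1)$.
\item With probability at least $1-L/n$, each $F_j^*$ increases by at most $L\log N/N$ between adjacent points of $\G_j$, and
$\|\widehat C-C^*\|_\infty\le L\max_{\G}|\widehat F-F^*|+L\log N/N$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $H$ be the law that $Y$ would have if $X$ were uniform.
Cut each axis into $O(\gamma^{-2})$ pieces, each a single point or an open interval of marginal $H$-probability at most $\gamma^2$.
If $y$ and $y'$ lie in the same product of pieces, then $|\ind\{\cdot\le y\}-\ind\{\cdot\le y'\}|\le\ind_S$ for a set $S$ that depends only on the pieces and has $H(S)\le L\gamma^2$.
Consequently $|m_y-m_{y'}|\le\Pr(Y\in S\mid X=\cdot)$, and $|\Pi_h(m_y-m_{y'})|$ is at most $L$ times the cube average of this function.

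Since $f,f^*\le\Lambda$, the classes $\{\phi_y\}$, $\{\phi_y^\circ\}$, and $\{\phi_y^\circ-\phi_y\}$ are uniformly bounded and have $L^2(P)$ bracketing numbers at most $L\gamma^{-L}$.
In particular, $\{\phi_y\}$ is Donsker.
For any such class $\mathcal F$ whose members have $L^2(P)$ norm below $\gamma$, Lemma~19.36 of \citet{vdV} gives
\begin{equation}\label{maximal}
\E\sup_{g\in\mathcal F}|\mathbb G_ng|\le L\mathcal J(\gamma)\Big(1+\frac{\mathcal J(\gamma)}{\gamma^2\sqrt n}\Big),
\qquad\mathcal J(\gamma)=\int_0^\gamma\sqrt{\log(2+1/t)}\,dt .
\end{equation}
This proves the first claim.
The same brackets show that $\{m_y\}$ is totally bounded in $L^2$, so $\sup_y\|m_y-\Pi_{h_3}m_y\|_2\to0$.
The last claim follows from \eqref{maximal} and the fact that the main sample omits only $o(n)$ observations.

(ii) With probability at least $1-N^{-2}$, every open interval that contains no point of $\G_j$ has probability at most $L\log N/N$ under the law of $Y_j$.
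The law of $Y_j^*$ has no atoms and is at most $\Lambda^2$ times that of $Y_j$, which gives the first claim.
Comparing $\widehat q_j(u_j)$ with the preceding grid point gives
$|F_j^*(\widehat q_j(u_j))-u_j|\le\max_\G|\widehat F-F^*|+L\log N/N$.
The second claim follows because $C^*$ is $1$-Lipschitz in each coordinate.
\end{proof}

\begin{lem}\label{LEM6}
Consider $k\ge2$ equations $Y_j=g_j(X_0,X_j,\varepsilon)$ with private dimensions $d_1\ge\dots\ge d_k\ge0$, under Assumptions {\normalfont I} and {\normalfont S}.
Restrict attention to structures in which $X$ is uniform, $X^*$ is independent of $(X,Y)$, and $Y$ has conditional density
\begin{equation}\label{fgm}
1+a(x)\prod_{j=1}^k(1-2y_j),\qquad y\in[0,1]^k .
\end{equation}
In this family $C^*(u)=\prod_ju_j+\psi\prod_ju_j(1-u_j)$, where $\psi=\ip{a}{f^*}$.
Let $1/h$ be an integer bounded by a fixed power of $n$, and put $\sigma=\min\{1,(h^{-D}/n)^{1/2}\}$.
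Then, for large $n$, the minimax absolute error for $\psi$ is at least
\[
\frac c{\log^2n}\min\Big\{\sigma,\ \frac{h^{-d/2}}n,\ h^r\sigma^{1/2}\Big\}.
\]
\end{lem}

\begin{proof}
\emph{Structural representation.}
The density \eqref{fgm} is generated by equations with the required exclusions whenever
\begin{equation}\label{product}
a(x)=\E\prod_{j=1}^ka_j(x_0,x_j,\xi),\qquad|a_j|\le1,
\end{equation}
for some random element $\xi$.
To see this, draw signs $S_1,\dots,S_k$ uniformly subject to $\prod_jS_j=1$.
Given these signs and $\xi$, generate the $Y_j$ from independent uniform variables so that $Y_j$ has density $1+S_ja_j(1-2y_j)$.
The product of the signs over any nonempty proper subset has mean zero, so the joint density is \eqref{fgm}.

\medskip\noindent\emph{Two priors.}
Put
\[
J=\lceil2/\sigma\rceil,\qquad \mu=\min\{1/J,\ h^{-d/2}/n,\ h^rJ^{-1/2}\}/\log^2n .
\]
In this proof $K_j=h^{-d_j}$, and the cubes of side $h$ are indexed by $(\ell,i_1,\dots,i_k)$.
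We call the union of the cubes with a given $\ell$ a \emph{slab}.
Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$, $\int\chi=0$, and $|\chi|\le1$.
Let $\chi_h(x)$ be the product of $\chi(t/h\bmod1)$ over the $d$ coordinates $t$ of $x$.
For $\nu=1,\dots,J$, define
\[
u_\nu(x)=\chi_h(x)\,\beta_{\nu\ell}\prod_{j=1}^k\zeta_{\nu\ell ji_j}\quad\text{on the cube }(\ell,i_1,\dots,i_k).
\]
Here the $\beta$'s are uniform on $\{0,1\}$, the $\zeta$'s are uniform signs, and all are independent.
Let $u=\sum_\nu u_\nu$. The two priors are
\[
a=u/(2J),\qquad f^*=1\pm\mu u .
\]
The function $a$ has the form \eqref{product}, with $\xi$ a uniform index $\nu$.
Since $\int u=0$ and $\mu J\le1/2$, the function $f^*$ is a density.
By Hoeffding's inequality, with probability tending to one the coefficient of $\chi_h$ in $u$ is at most $\sqrt J\log n$ in absolute value on every cube.
The H\"older norm of $\mu u$ is then $O(1/\log n)$, so Assumption~S holds.

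Under the two priors, $\psi=\pm\mu\|u\|_2^2/(2J)$.
We have $\E\|u\|_2^2\ge cJ$ and $\E\|u\|_2^4\le\E\int u^4\le3J^2$.
By the Paley--Zygmund inequality, there are constants $c_1,c_2>0$ with
\begin{equation}\label{sep}
\Pr(|\psi|\ge c_1\mu)\ge c_2 .
\end{equation}

\medskip\noindent\emph{Switching one component.}
Replace the data by two independent Poisson processes whose intensities are $2n$ times the densities of $(X,Y)$ and of $X^*$.
The original sample can be extracted from them with probability tending to one.
Under either prior, the observations in different slabs are independent.

Fix a slab, and pass from one prior to the other by changing the sign of $u_\nu$ in $f^*$ for one $\nu$ at a time.
We bound the squared Hellinger distance of one such step.
By convexity, we may condition on all $u_{\nu'}$ with $\nu'\ne\nu$.
Let $P_0$ be the resulting law when $u_\nu=0$; both of its underlying densities are at least $1/2$.
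Let $\mathcal L_\pm$ be the likelihood ratios, relative to $P_0$, of the two mixtures over $u_\nu$.
Since $\beta_{\nu\ell}=0$ with probability $1/2$, we have $\mathcal L_\pm\ge1/2$.
The squared Hellinger distance is therefore at most $\E_0(\mathcal L_+-\mathcal L_-)^2$.

For Poisson intensities $\lambda+g$ and $\lambda+g'$, the product of the likelihood ratios relative to $\lambda$ has mean $\exp(\int gg'/\lambda)$.
Apply this to two independent copies of $u_\nu$. Only the case in which both $\beta$'s equal one contributes, and we obtain
\[
\E_0(\mathcal L_+-\mathcal L_-)^2=\E[e^{\mathsf A}\sinh\mathsf B],\qquad
\mathsf A=\sum_i\mathsf a_i\prod_j\zeta_{ji_j},\qquad
\mathsf B=\sum_i\mathsf b_i\prod_j\zeta_{ji_j}.
\]
Here $i=(i_1,\dots,i_k)$ runs over the cubes of the slab, the $\zeta_{ji}$ are independent uniform signs, and
\[
0\le\mathsf a_i\le nh^d/J^2,\qquad0\le\mathsf b_i\le4n\mu^2h^d .
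\]

The power series of $e^{\mathsf A}\sinh\mathsf B$ has nonnegative coefficients, and every monomial in the signs has nonnegative mean.
The expectation can thus only increase if each $\mathsf a_i$ and $\mathsf b_i$ is replaced by its upper bound.
Then $\mathsf A=\kappa\bar\zeta$ and $\mathsf B=\kappa'\bar\zeta$, where
\[
\bar\zeta=\prod_j\bar\zeta_j,\qquad\bar\zeta_j=\frac1{K_j}\sum_{i\le K_j}\zeta_{ji},\qquad
\kappa'=\frac{4n\mu^2}{K_0}\le\kappa=\frac n{K_0J^2}\le\frac{\sqrt{K_1K_2}}4 .
\]
The last inequality follows from $J\ge2/\sigma$.

Put $G_j=\sqrt{K_j}\,\bar\zeta_j$. Its even moments are at most those of a standard normal variable, so $\E[G_j^2e^{G_j^2/4}]\le L$.
Also, $2\kappa|\bar\zeta|\le|G_1G_2|/2\le(G_1^2+G_2^2)/4$.
Using the symmetry of $\bar\zeta$ and $|\sinh t|\le|t|e^{|t|}$, we find
\[
\E[e^{\kappa\bar\zeta}\sinh(\kappa'\bar\zeta)]
=\E[\sinh(\kappa\bar\zeta)\sinh(\kappa'\bar\zeta)]
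\le\kappa\kappa'\,\E[\bar\zeta^2e^{2\kappa|\bar\zeta|}]
\le\frac{L\kappa\kappa'}{K_1\cdots K_k}
\le\frac{Ln^2\mu^2h^d}{K_0J^2}.
\]

\medskip\noindent\emph{Conclusion.}
By the triangle inequality over the $J$ steps, the squared Hellinger distance between the two mixtures on one slab is at most $Ln^2\mu^2h^d/K_0$.
Summing over the $K_0$ independent slabs gives $Ln^2\mu^2h^d\le L/\log^4n$.
The total variation distance between the mixtures therefore tends to zero.

Suppose that an estimator $\widetilde\psi$ has maximal risk at most $c_1c_2\mu/8$.
By Markov's inequality, $|\widetilde\psi-\psi|\ge c_1\mu/2$ with probability at most $c_2/4+o(1)$ under either mixture.
By \eqref{sep}, the event $\{\widetilde\psi>c_1\mu/2\}$ then has probability at least $3c_2/4-o(1)$ under the first mixture.
Under the second, where $\psi\le0$, it has probability at most $c_2/4+o(1)$.
This is a contradiction for large $n$. Since $J\asymp1/\sigma$, the lemma follows.
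\end{proof}

\end{document}
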